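\documentclass[runningheads]{llncs}
\usepackage{amsmath,amssymb}
\newcommand{\CJ}{\mathcal{C}_J}
\newcommand{\CI}{\mathcal{C}_I}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\ZZ}{\mathbb{Z}}

\begin{document}

\title{Two-Way Wiretap Channels with Conditionally Independent Outputs: A Trichotomy, and Secrecy without a Return Link}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Two-Way Wiretap Channels with Conditionally Independent Outputs}
\institute{}
\maketitle

\begin{abstract}
We ask when adaptive codes can send secret messages over a finite two-way wiretap channel whose three outputs are independent given the inputs. The answer involves one number $\Delta$. It is the largest overlap of the eavesdropper's output distributions at two input pairs that span a rectangle on which some user hears the other.

First, we show that the legitimate channels with positive capacity in both directions fall into three combinatorial types. Type I contains all additive channels and almost all channels. Against every eavesdropper, its secrecy capacity lies between constant multiples of $\Delta$ and $\Delta\log(e/\Delta)$. For type II, the secrecy capacity is positive if and only if $\Delta>0$, and its worst-case order is exactly $\Delta^2$. For each channel of type III, some eavesdropper with $\Delta=0$ leaves a positive capacity. A criterion covering all channels would decide the positivity of Maurer's secret key rate for every rational source.

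Second, we consider channels with zero capacity in the return direction. We show that a receiver whose input degrades the eavesdropper sufficiently can emulate feedback by reacting to what it has received. This gives an exact single-letter criterion when the eavesdropper observes the receiver's input. It also gives positive rates on channels where all non-adaptive codes have rate zero.
\end{abstract}

\section{Introduction}

In Shannon's two-way channel \cite{Shannon}, two users transmit and receive simultaneously, and each may adapt its next input to the outputs it has seen. If a third party listens, the first question is whether the users can communicate secretly at any positive rate. For one-way transmission the answer is classical. The wiretap channel \cite{Wyner} has positive secrecy capacity if and only if the eavesdropper's channel is not less noisy than the receiver's \cite{CK}. Maurer \cite{Maurer} and Ahlswede and Csisz\'ar \cite{AC} showed that public discussion changes this answer. If the outputs $Y$ and $Z$ are independent given the input $X$, the key capacity is $\max I(X;Y|Z)$, which can be positive against a much better eavesdropper.

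The two-way wiretap channel (TW-WC) has no separate public channel, and both inputs affect the eavesdropper. Achievable regions were obtained by cooperative jamming \cite{TY,LEP,HC23} and by key exchange or key generation \cite{GKYG,PB,CH24,CH26}. He and Yener \cite{HY} gave outer bounds and showed that the gain from adaptation can be unbounded for Gaussian channels. Under one-sided secrecy, Hayashi and Chen \cite{HC26} recently found discrete channels on which adaptive codes attain rates that no non-adaptive code attains.

Our starting point is the work of Chen and Hayashi \cite{CH24}. They call a TW-WC \emph{conditionally independent} if its outputs $Y_1,Y_2,Z$ are independent given the inputs $X_1,X_2$. Extending \cite{HV}, they give a protocol whose rate is proportional to
\begin{equation}\label{eq:CH}
I(Y_1;X_2|X_1)-I(Y_1;Z|X_1)=I(Y_1;X_2|X_1,Z),
\end{equation}
and they conclude that conditional independence always guarantees positive rates. This conclusion is too strong, since \eqref{eq:CH} vanishes for $Z=(X_1,X_2)$. Requiring \eqref{eq:CH} to be positive does not give the right condition either, for two reasons. The protocol discloses $X_1$, so it gains nothing when the eavesdropper only confuses input pairs that differ in both coordinates. It also needs a working link in each direction. We know of no earlier general answer to the question of when conditional independence yields secrecy, and how much.

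In the first part of this paper, we classify all legitimate channels with two working links (Theorem~\ref{thm:tri}). We define an overlap $\Delta$ that counts only those confusions of the eavesdropper which the users can exploit directly. The condition $\Delta>0$ is always sufficient, and we determine exactly the channels for which it is necessary against every eavesdropper. We also determine exactly the channels for which the secrecy capacity always equals $\Delta$ up to a logarithmic factor. For these we obtain the exact exponent at which the capacity decays with the number of colluding eavesdroppers. Some restriction on the channel is to be expected, because the unrestricted problem contains the positivity problem of the source model of key agreement (Theorem~\ref{thm:univ}).

In the second part, we remove the return link (Theorem~\ref{thm:gate}). The sender then learns nothing about the receiver. Nevertheless, it can send its reply to every possible feedback message, and the receiver can jam all replies but one. In cooperative jamming \cite{TY,LEP}, the jamming signal must be unknown to the eavesdropper. Our scheme works even if she sees that signal, and in that case we prove that it succeeds whenever any code does.

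Several tools are borrowed. The masking step in Section~\ref{sec:review} is Maurer's \cite{Maurer}. Lemma~\ref{lem:conv} combines degrading the eavesdropper \cite{MW}, paying for side information by its entropy \cite{RW}, and comparison with a factorized channel \cite{HTW}. The pattern we call a corner is known in secure computation as an OT-core \cite{KM}. Sending a symbol together with its complement is used for key agreement on a wired-AND bus in \cite{ML}. Offering a table of replies, of which one is opened, is a standard use of oblivious transfer \cite{Kilian}.

Section~\ref{sec:model} gives the model and the results. Section~\ref{sec:prelim} collects three lemmas, and Section~\ref{sec:review} reviews the virtual protocol. Sections~\ref{sec:two} and~\ref{sec:one} treat channels with and without a return link. Section~\ref{sec:concl} concludes, and the appendix proves Theorem~\ref{thm:univ}.

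\section{Channel model and secrecy results}\label{sec:model}

\subsection{Formulation}

All alphabets are finite and logarithms are natural. We write $h$ for the binary entropy and $\|P-Q\|$ for the total variation distance, which is half the $\ell_1$ distance. User $i$ has input $X_i$ and output $Y_i$, and the eavesdropper has output $Z$. Throughout, the channel is memoryless and conditionally independent:
\begin{equation}
P(y_1,y_2,z|x)=W_1(y_1|x)\,W_2(y_2|x)\,V(z|x),\qquad x=(a,b)\in\mathcal X_1\times\mathcal X_2 .
\end{equation}
We call $W=(W_1,W_2)$ the \emph{legitimate channel}. We call $x=(a,b)$ a \emph{cell}, with row $a$ and column $b$, and write $N$ for the number of cells.

In a code of length $n$, User $i$ holds a finite random variable $\Omega_i$. It consists of a uniform message $M_i$ and private randomness, and $\Omega_1,\Omega_2$ are independent. The input $X_{i,t}$ is a function of $(\Omega_i,Y_i^{t-1})$. The encoder is \emph{non-adaptive} if the inputs are functions of $\Omega_i$ alone. User $i$ decodes the other message from its view $O_i=(\Omega_i,Y_i^n)$.

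We consider code sequences with vanishing error probability and with $\frac1nH(M_i)\to R_i$. Let $\CJ$ be the closure of the set of pairs $(R_1,R_2)$ achievable under \emph{strong joint secrecy}, $I(M_1,M_2;Z^n)\to0$. Define $\CI$ in the same way under \emph{weak individual secrecy}, $\frac1nI(M_i;Z^n)\to0$ for $i=1,2$. Then $\CJ\subset\CI$, and the regions for weak joint and strong individual secrecy lie in between. We prove inner bounds for $\CJ$ and outer bounds for $\CI$, so our results hold for all four notions. We say that secrecy is \emph{feasible} if $\CI\ne\{(0,0)\}$.

The link $1\to2$ is \emph{live} if $W_2(\cdot|a,b)\neq W_2(\cdot|a',b)$ for some $a,a',b$. Equivalently, it has positive capacity when User 2 holds a suitable input fixed. The link $2\to1$ is treated symmetrically.

\begin{definition}
A rectangle $\cA\times\cB\subset\mathcal X_1\times\mathcal X_2$ is \emph{silent} if, on it, $W_1(\cdot|a,b)$ depends only on $a$ and $W_2(\cdot|a,b)$ depends only on $b$. Two cells $(a,b)$ and $(a',b')$ form an \emph{exposed pair} if $\{a,a'\}\times\{b,b'\}$ is not silent. We put
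\begin{equation}
\epsilon(x,x'):=\sum_z\min\{V(z|x),V(z|x')\},\qquad
\Delta:=\max_{\{x,x'\}\ \mathrm{exposed}}\epsilon(x,x'),
\end{equation}
with $\Delta=0$ if there is no exposed pair.
\end{definition}

Thus $\Delta>0$ means that some output of the eavesdropper is possible at both cells of an exposed pair. The next two notions depend on $W$ only.

\begin{definition}
A \emph{corner} is a non-silent rectangle $\{a,a'\}\times\{b,b'\}$ with
\begin{equation}\label{eq:corner}
W_1(\cdot|a,b)=W_1(\cdot|a,b'),\qquad W_2(\cdot|a,b)=W_2(\cdot|a',b).
\end{equation}
A rectangle is \emph{thick} if it has at least two rows and at least two columns. The channel $W$ is \emph{regular} if every thick maximal silent rectangle is disjoint from all other maximal silent rectangles. Maximality is with respect to inclusion.
\end{definition}

\subsection{Channels with two live links}

For each link, take its capacity under the best fixed input of the receiving user, and let $C_0$ be the smaller of these two capacities. Let $d$ be the smallest nonzero value of $\|W_i(\cdot|x)-W_i(\cdot|x')\|$ over all $i,x,x'$. Put
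\[
c:=\frac{d^2}{64\,(1+(\log2)/C_0)} .
\]
This constant does not depend on $V$.

\begin{theorem}\label{thm:tri}
Suppose that both links are live. Then $[0,c\Delta^2]^2\subset\CJ$ for every $V$. Moreover, $W$ is of exactly one of the following types.
\begin{description}
\item[Type I: $W$ has no corner.] For every $V$,
\begin{equation}\label{eq:main}
[0,c\Delta]^2\subset\CJ\subset\CI\subset\big[0,\,N^2\Delta\log(e/\Delta)\big]^2 ,
\end{equation}
where the last set is $\{(0,0)\}$ if $\Delta=0$.
\item[Type II: $W$ is regular and has a corner.] The outer bound in \eqref{eq:main} holds for every $V$. For each $\epsilon\in(0,1)$, some $V$ has $\Delta=\epsilon$ and $\CI\subset[0,-\log(1-\epsilon^2)]^2$.
\item[Type III: $W$ is not regular.] There is a deterministic $V$ with $\Delta=0$ such that $(r,r)\in\CJ$ for some $r>0$.
\end{description}
\end{theorem}

In an additive channel, such as the finite-field channel of \cite{CH24}, each equality in \eqref{eq:corner} implies the same equality in the parallel row or column. Such channels are therefore of type I. So is every channel for which $a\mapsto W_2(\cdot|a,b)$ is injective for each $b$, and this holds for almost every $W$. Channels with binary inputs are always regular, and the binary multiplying channel $Y_1=Y_2=X_1X_2$ is of type II. The channel on $\{0,1\}\times\{0,1,2\}$ that tells both users whether $x=(1,2)$ is of type III.

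\begin{corollary}\label{cor:iff}
Suppose that both links are live. The equivalence
\[
\text{secrecy is feasible}\iff\Delta>0
\]
holds for every $V$ if and only if $W$ is regular. It also holds, for any such $W$, whenever each matrix $V(z|\cdot,\cdot)$ has rank at most one.
\end{corollary}

The rank condition holds if the eavesdropper taps the two users separately, or if she observes one of the inputs exactly.

\begin{corollary}\label{cor:exp}
Let $W$ be of type I with both links live. Suppose that $k$ eavesdroppers pool conditionally independent outputs of $V$. Let $C_k$ be the largest sum rate in the resulting region $\CJ$, or in $\CI$. Then
\[
\lim_{k\to\infty}-\frac1k\log C_k=\min_{\{x,x'\}\ \mathrm{exposed}}\ \sup_{0<s<1}\Big(-\log\sum_zV(z|x)^sV(z|x')^{1-s}\Big).
\]
\end{corollary}

The next result shows what a criterion for all channels would have to include. Let $\mathsf S(A_1;A_2\|A_3)$ be Maurer's secret key rate \cite{Maurer} of a finite source with unlimited two-way public discussion. Its positivity has multi-letter characterizations \cite{GGK}, and it is not characterized by the intrinsic information \cite{PGR}.

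\begin{theorem}\label{thm:univ}
Let $P_{A_1A_2A_3}$ be a finite source such that $P_{A_1A_2}$ has rational entries and is not a point mass. There is a conditionally independent TW-WC on which secrecy is feasible if and only if $\mathsf S(A_1;A_2\|A_3)>0$. Both of its links are live, and $Y_1=Y_2$ is a Boolean function of the inputs.
\end{theorem}

\subsection{Channels without a return link}

\begin{definition}
A \emph{gate} is a pair $(b_o,b_c)$ of inputs of User 2, possibly equal, such that some distribution $P_{TX_1}$ satisfies
\begin{equation}\label{eq:gate}
I(T;Y_2|X_2=b_o)>I(T;Z|X_2=b_c).
\end{equation}
That is, $V(\cdot|\cdot,b_c)$ is not less noisy than $W_2(\cdot|\cdot,b_o)$.
\end{definition}

We think of $b_o$ as opening the gate and of $b_c$ as closing it. The two sides of \eqref{eq:gate} refer to different inputs. A gate can thus exist even when the eavesdropper is better than User 2 at each input separately.

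\begin{theorem}\label{thm:gate}
Suppose that the link $2\to1$ is not live.
\begin{enumerate}
\item[(a)] If $\Delta>0$ and there is a gate, then $(R_1,0)\in\CJ$ for some $R_1>0$. A two-round code in which User 1 is non-adaptive suffices.
\item[(b)] Suppose also that $X_2$ is a function of $Z$. Then secrecy is feasible if and only if $\Delta>0$ and there is a gate. It is feasible with non-adaptive codes if and only if there is a gate with $b_o=b_c$.
\end{enumerate}
\end{theorem}

\section{Preliminaries}\label{sec:prelim}

\subsection{Silent rectangles}

\begin{lemma}\label{lem:comb}
\begin{enumerate}
\item[(i)] A set of cells with no exposed pair lies in a silent rectangle.
\item[(ii)] If $W$ has no corner, its maximal silent rectangles are pairwise disjoint. In particular, $W$ is regular.
\item[(iii)] Let $W$ have no corner and let $(a,b),(a',b')$ be exposed. Then either $W_2(\cdot|a,v)\ne W_2(\cdot|a',v)$ for all $v\in\{b,b'\}$, or $W_1(\cdot|u,b)\ne W_1(\cdot|u,b')$ for all $u\in\{a,a'\}$.
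\end{enumerate}
\end{lemma}

\begin{proof}
(i) Let $\cA$ and $\cB$ be the rows and columns that the set meets. Fix $a\in\cA$ and a cell $(a,b)$ of the set. For each $b'\in\cB$, the set has a cell $(a',b')$. These two cells are not exposed, so $W_1(\cdot|a,b')=W_1(\cdot|a,b)$. The argument for $W_2$ is symmetric. Hence $\cA\times\cB$ is silent.

(ii) Let two maximal silent rectangles share a cell $(a,b)$. Take a row $a'$ of either rectangle and a column $b'$ of either rectangle. Then \eqref{eq:corner} holds, so $\{a,a'\}\times\{b,b'\}$ is silent. This gives $W_1(\cdot|a',b')=W_1(\cdot|a',b)$ and $W_2(\cdot|a',b')=W_2(\cdot|a,b')$. The smallest rectangle containing both is therefore silent, and by maximality the two coincide.

(iii) If both alternatives fail, the non-silent rectangle $\{a,a'\}\times\{b,b'\}$ has a row on which $W_1$ is constant and a column on which $W_2$ is constant. It is then a corner. \qed
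\end{proof}

Part (ii) shows that the three types in Theorem~\ref{thm:tri} are mutually exclusive.

\subsection{Coding and converse lemmas}

We use the wiretap coding theorem in the following form.

\begin{lemma}[\cite{CK,Csiszar,Hayashi}]\label{lem:wt}
Let $T\to Y$ and $T\to E$ be discrete memoryless channels. Let $0<R<I(T;Y)-I(T;E)$ for some distribution of $T$. There are length-$n$ stochastic codes for a uniform message $M$ of rate $R$ whose error probability and leakage $I(M;E^n)$ decay exponentially in $n$.
\end{lemma}

Keep one bit of the message and treat the rest as private randomness. By Pinsker's inequality, this gives an \emph{$\eta$-code} for every $\eta>0$. By this we mean a code for one bit with error probability at most $\eta$ for each value, under which the two laws of $E^n$ are at distance at most $\eta$.

For the converse, let $J$ be generated from $Z$ by a channel, and let $G$ be generated from $(X_1,X_2,J)$ by another channel. Write $L(j,g|x)$ for the resulting law of $(J,G)$, and put
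\[
P_x(y_1,y_2,j,g):=W_1(y_1|x)W_2(y_2|x)L(j,g|x).
\]
A channel $Q$ is \emph{factorized} if there are nonnegative functions $\alpha,\beta$ with
\[
Q_{(a,b)}(y_1,y_2,j,g)=\alpha(a,y_1,j,g)\,\beta(b,y_2,j,g).
\]

\begin{lemma}\label{lem:conv}
Let $Q$ be factorized, and let $H(G)\le\gamma$ for every joint input distribution. Then every pair in $\CI$ satisfies
\[
\max\{R_1,R_2\}\le\gamma+\max_xD(P_x\|Q_x).
\]
If each matrix $L(j,g|\cdot,\cdot)$ has rank at most one and is supported in a silent rectangle, then $\max\{R_1,R_2\}\le\gamma$.
\end{lemma}

\begin{proof}
Generate $(J_t,G_t)$ at each channel use and put $E=(J^n,G^n)$. Weak secrecy and Fano's inequality give
\begin{align*}
H(M_1)&\le I(M_1;Z^n)+H(G^n)+I(O_1;O_2|E)+H(M_1|O_2)\\
&\le n\gamma+I(O_1;O_2|E)+o(n).
\end{align*}
Let $\mathbb P$ be the law of $(O_1,O_2,E)$, and let $\mathbb Q$ be its law when the same encoders drive $Q$. Since $X_i^n$ is a function of $O_i$, the law $\mathbb Q$ is a function of $(O_1,E)$ times a function of $(O_2,E)$. So $O_1$ and $O_2$ are independent given $E$ under $\mathbb Q$, and
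\[
I(O_1;O_2|E)\stackrel{(a)}{\le}D(\mathbb P\|\mathbb Q)\stackrel{(b)}{\le}n\max_xD(P_x\|Q_x).
\]
Here $(a)$ holds because the difference is the sum of the divergences for $E$, for $O_1$ given $E$, and for $O_2$ given $E$. Step $(b)$ is the chain rule over time. The same argument applies to $M_2$. Under the last hypothesis, $P$ itself is factorized, and we take $Q=P$. \qed
\end{proof}

\section{Review on the virtual protocol}\label{sec:review}

Suppose that a fixed finite protocol leaves a variable $A$ with User 1 and a variable $U\in\ZZ_q$ with User 2. Let the eavesdropper's view be $E$, or a degraded version of $E$. We call
\[
\mu:=I(U;A)-I(U;E)
\]
the \emph{advantage} of the protocol. The roles of the users may be exchanged.

As in \cite{Maurer,HV,CH24}, User 2 chooses $T\in\ZZ_q$ and announces $F=U+T$. This creates two virtual channels, $T\to(A,F)$ and $T\to(E,F)$. For uniform $T$,
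\begin{equation}\label{eq:virt}
I(T;A,F)-I(T;E,F)=H(U|E)-H(U|A)=\mu .
\end{equation}

\begin{lemma}\label{lem:virt}
Let both links be live. If a protocol with $k$ channel uses has advantage $\mu>0$, then
\[
[0,r]^2\subset\CJ,\qquad r=\frac{\mu}{2\,(k+2(\log q)/C_0)} .
\]
If the protocol also uses finitely many noiseless public bits, which are included in $E$, the inclusion holds for some $r>0$.
\end{lemma}

\begin{proof}
In the first round, run the protocol $n$ times independently. In the second round, User 2 encodes a uniform pair $(M_2,K)$ into $T^n$, using Lemma~\ref{lem:wt} and \eqref{eq:virt}. The two components have equal rates, just below $\mu/2$. User 2 sends $F^n$ with an ordinary channel code while User 1 holds its input fixed, and User 1 decodes $(\hat M_2,\hat K)$. In the third round, User 1 sends $M_1+\hat K$ in the same way, with addition modulo the common alphabet size.

The last two rounds carry at most $\frac32n\log q$ nats. They therefore fit into $2n(\log q)/C_0$ uses with exponentially small error probability. The eavesdropper's outputs in these rounds depend only on $F^n$ and $M_1+\hat K$. Put $E'=(E^n,F^n)$. Since $M_1$ is independent of $(M_2,\hat K,E')$,
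\begin{align*}
I(M_1,M_2;E',M_1+\hat K)&\le I(M_2;E')+H(K)-H(\hat K|M_2,E')\\
&\le I(M_2,K;E')+H(K|\hat K).
\end{align*}
Both terms tend to zero, the second by Fano's inequality and the exponential error bound. Smaller rates are obtained by treating parts of the messages as private randomness.

For the last claim, send each public bit by a repetition code over the appropriate link. The eavesdropper's additional outputs depend only on the bits sent. As the repetition length grows, the law of $(A,U,E)$ converges to the original law on a fixed finite alphabet. The advantage is thus positive for some finite length, and the first claim applies. \qed
\end{proof}

\section{Adaptive coding over two live links}\label{sec:two}

In this section we prove Theorem~\ref{thm:tri} and its corollaries.

\subsection{Code construction}

Suppose that the eavesdropper confuses $(a,b)$ with $(a',b')$, where $a\ne a'$ and $b\ne b'$. Disclosing either input would resolve her confusion. On the other hand, she may know $X_2$ much better than User 1 does, so a key that depends on $X_2$ favors her. We therefore let User 2 derive a bit whose conditional law depends on $X_1$ but not on $X_2$.

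\begin{lemma}\label{lem:eq}
Let $x=(a,b)$ and $x'=(a',b')$. Suppose that
\[
d_v:=\|W_2(\cdot|a,v)-W_2(\cdot|a',v)\|\ge d\qquad\text{for all }v\in\{b,b'\}.
\]
Then one channel use gives a bit $S$ to User 1 and a bit $U$ to User 2 with
\[
I(U;S)-I(U;Z)\ge\frac{d^2}{16}\,\epsilon(x,x').
\]
\end{lemma}

\begin{proof}
User 1 draws a uniform $S\in\{+1,-1\}$ and sends $a$ or $a'$, respectively. User 2 draws $X_2$ uniformly from the set $\{b,b'\}$. For each $v$ in this set, choose $\mathcal E_v\subset\mathcal Y_2$ such that
\[
p_v:=W_2(\mathcal E_v|a,v)\quad\text{and}\quad p'_v:=W_2(\mathcal E_v|a',v)
\]
satisfy $p_v-p'_v=d_v$. Given $X_2=v$ and $Y_2=y$, User 2 draws $U\in\{+1,-1\}$ with mean
\[
\frac d{d_v}\Big(\mathbf 1\{y\in\mathcal E_v\}-\frac{p_v+p'_v}2\Big)\in[-1,1].
\]
By conditional independence, $\EE[U|S,X_2,Z]=Sd/2$. Hence $U-S-Z$ is a Markov chain, and
\begin{align*}
I(U;S)-I(U;Z)=I(U;S|Z)&\stackrel{(a)}{\ge}\frac{d^2}8\,\EE\,\mathrm{Var}(S|Z)\\
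&\stackrel{(b)}{\ge}\frac{d^2}4\sum_z\min_{s}P_{SZ}(s,z)
\stackrel{(c)}{\ge}\frac{d^2}{16}\,\epsilon(x,x').
\end{align*}
Step $(a)$ is Pinsker's inequality. Step $(b)$ uses $4p(1-p)\ge2\min\{p,1-p\}$. Step $(c)$ uses $P_{SZ}(+1,z)\ge V(z|x)/4$ and $P_{SZ}(-1,z)\ge V(z|x')/4$. \qed
\end{proof}

\subsection{Achievable rates}\label{sec:ach}

Let $x=(a,b)$ and $x'=(a',b')$ be an exposed pair with $\epsilon(x,x')=\Delta>0$. If $W$ has no corner, Lemma~\ref{lem:comb}(iii) gives the hypothesis of Lemma~\ref{lem:eq}, possibly after exchanging the users. One channel use then has advantage at least $d^2\Delta/16$.

For general $W$, after exchanging the users if necessary, we have $W_2(\cdot|a,v)\ne W_2(\cdot|a',v)$ for at least one $v\in\{b,b'\}$. Consider two uses of the channel, with inputs
\[
\mathbf a=(a,a'),\quad\mathbf a'=(a',a),\qquad\mathbf b=(b,b'),\quad\mathbf b'=(b',b).
\]
Each of $\mathbf b,\mathbf b'$ has $v$ in some position. In that position, one of $\mathbf a,\mathbf a'$ has $a$ and the other has $a'$. So the hypothesis of Lemma~\ref{lem:eq} holds for the doubled channel, with the same $d$.

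The eavesdropper's laws at $(\mathbf a,\mathbf b)$ and $(\mathbf a',\mathbf b')$ are $V(\cdot|x)\times V(\cdot|x')$ and $V(\cdot|x')\times V(\cdot|x)$. Their overlap is at least $\Delta^2$. Two uses therefore have advantage at least $d^2\Delta^2/16$.

Lemma~\ref{lem:virt} with $q=2$ and $k\le2$ now gives both inner bounds of Theorem~\ref{thm:tri}.

\subsection{Converse for regular channels}\label{sec:reg}

Let $W$ be regular and put $\delta=N^2\Delta/2$. Assume first that $\delta\le1/2$.

For each $z$, list the cells in nonincreasing order of $V(z|x)$, and take the longest initial segment that contains no exposed pair. By Lemma~\ref{lem:comb}(i), it lies in a maximal silent rectangle. Choose one and call it $J(z)$.

Suppose that $x\notin J(z)$. Then the segment is not the whole list. The first cell $u$ after it forms an exposed pair with an earlier cell $u'$, and
\[
V(z|x)\le V(z|u)=\min\{V(z|u),V(z|u')\}.
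\]
There are at most $N^2/2$ exposed pairs. Summing over $z$, we obtain
\begin{equation}\label{eq:miss}
\Pr\{x\notin J\mid x\}\le\delta\qquad\text{for every cell }x.
\end{equation}

We define side information $G$, which equals either a blank symbol $\bot$ or the input cell.
\begin{itemize}
\item If $x\notin J$, put $G=x$.
\item If $x\in J$ and $J$ is not thick, put $G=\bot$.
\item If $x\in J=j$ and $j$ is thick, put $G=\bot$ with probability $(1-\delta)/\Pr\{J=j|x\}$, and put $G=x$ otherwise.
\end{itemize}
In the last case, regularity makes $j$ the only maximal silent rectangle containing $x$. So $\Pr\{J=j|x\}\ge1-\delta$ by \eqref{eq:miss}, and the rule is well defined.

For $g\ne\bot$, the matrix $L(j,g|\cdot,\cdot)$ is supported on one cell. For $g=\bot$ and $j$ not thick, it is supported in $j$, which has a single row or a single column. For $g=\bot$ and $j$ thick, it equals $1-\delta$ on $j$ and vanishes elsewhere. In each case it has rank at most one and is supported in a silent rectangle.

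We also have $\Pr\{G\ne\bot|x\}\le\delta$ for all $x$. Lemma~\ref{lem:conv} therefore gives
\[
\max\{R_1,R_2\}\le h(\delta)+\delta\log N\le\delta\log\frac{eN}\delta\le N^2\Delta\log\frac e\Delta .
\]

If $\delta>1/2$, take $G=x$ always, which gives the bound $\log N$. The function $t\log(e/t)$ increases on $(0,1]$ and $\Delta>N^{-2}$, so $N^2\Delta\log(e/\Delta)\ge\log N$. This proves the outer bound in \eqref{eq:main} for types I and II.

\begin{remark}\label{rem:rank}
Let $W$ be arbitrary, with or without live links. Suppose that $\Delta=0$ and that each $V(z|\cdot,\cdot)$ has rank at most one. By Lemma~\ref{lem:comb}(i), each of these matrices is supported in a silent rectangle. Lemma~\ref{lem:conv} with $J=Z$ and constant $G$ gives $\CI=\{(0,0)\}$.
\end{remark}

\subsection{Channels with a corner}

Name the symbols of a corner so that $a=b=0$ and $a'=b'=1$ in \eqref{eq:corner}. Let $Z$ equal the input cell, except that each of $(0,1)$ and $(1,0)$ is replaced by $(0,0)$ with probability $\epsilon$. These two cells form an exposed pair, and $\Delta=\epsilon$.

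Take $J=Z$ and $G$ constant. For the output $z=(0,0)$, define
\[
Q_{(u,v)}(y_1,y_2,z):=\epsilon^{u+v}\,W_1(y_1|u,0)\,W_2(y_2|0,v)\qquad(u,v\in\{0,1\}),
\]
and let this be zero at all other inputs. For $z=(1,1)$, put $Q:=(1-\epsilon^2)P$. For every other $z$, put $Q:=P$.

Each output other than $(0,0)$ occurs at one cell only, so $Q$ is factorized. By \eqref{eq:corner}, we have $Q_x=P_x$ for all $x\ne(1,1)$. At $x=(1,1)$, the total mass of $Q_x$ is $\epsilon^2+(1-\epsilon^2)=1$, and $D(P_x\|Q_x)=-\log(1-\epsilon^2)$. Lemma~\ref{lem:conv} completes the proof for type II.

\subsection{Channels that are not regular}

Let the thick maximal silent rectangle $\cA\times\cB$ meet another maximal silent rectangle. The second rectangle has a row outside $\cA$ or a column outside $\cB$. By symmetry, assume that it has a column $*\notin\cB$. Call the row of a common cell $0$. Then $W_1(\cdot|0,v)$ is the same for all $v\in\cB\cup\{*\}$.

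Name two columns of $\cB$ as $0$ and $1$. By maximality, $\cA\times(\cB\cup\{*\})$ is not silent. So $\cA$ has a row other than $0$, which we call $1$, such that
\begin{equation}\label{eq:alarm}
W_1(\cdot|1,*)\ne W_1(\cdot|1,0)=W_1(\cdot|1,1)
\quad\text{or}\quad
W_2(\cdot|1,*)\ne W_2(\cdot|0,*).
\end{equation}
Let $Z$ be given on these six cells by the following table, and let it reveal every other cell.
\[
\begin{array}{c|ccc}
 &\ 0\ &\ 1\ &\ *\ \\\hline
0\ &z_1&z_2&z_2\\
1\ &z_1&z_1&z_3
\end{array}
\]
The cells marked $z_1$ lie in $\cA\times\cB$. The cells marked $z_2$ form a silent rectangle. Hence $\Delta=0$.

The users draw $X_1\in\{0,1\}$ and $X_2\in\{0,1,*\}$ uniformly and repeat them $m$ times. Repetition does not help the eavesdropper, because $V$ is deterministic. By \eqref{eq:alarm}, one user can compute a bit $B$ that equals $\mathbf 1\{(X_1,X_2)=(1,*)\}$ with probability tending to one as $m\to\infty$. This bit is announced publicly. User 2 also draws a bit $U$ with
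\[
\Pr\{U=1|X_2=0\}=\tfrac14,\quad\Pr\{U=1|X_2=1\}=1,\quad\Pr\{U=1|X_2=*\}=0 .
\]

In the limit, the inputs given $B=0$ are uniform on five cells. Under this law, $\Pr\{U=1|Z\}=1/2$ for both $z_1$ and $z_2$. In contrast, $\Pr\{U=1|X_1\}$ equals $5/12$ in row $0$ and $5/8$ in row $1$. Thus
\[
I(U;X_1,B)-I(U;Z,B)\longrightarrow\tfrac56\,I(U;X_1|B=0)>0,
\]
where the right side is evaluated under the limiting law. The advantage is positive for some finite $m$, and Lemma~\ref{lem:virt} gives the claim for type III. This completes the proof of Theorem~\ref{thm:tri}.

\subsection{Consequences}

Corollary~\ref{cor:iff} follows from Theorem~\ref{thm:tri} and Remark~\ref{rem:rank}.

For Corollary~\ref{cor:exp}, note that the overlap of $V(\cdot|x)^{k}$ and $V(\cdot|x')^{k}$ is twice the Bayes error under equal priors. By Chernoff's theorem \cite[Sect.~11.9]{CT}, its exponent is the supremum in the corollary. The constants in \eqref{eq:main} do not depend on $k$, and the logarithmic factor does not change the exponent.

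\begin{remark}
Neither order in \eqref{eq:main} can be improved for type I as a whole. Take binary inputs with $Y_1=X_2$ and $Y_2=X_1$. Suppose that the eavesdropper sees $X_2$ exactly and sees $X_1$ with crossover probability $\epsilon\le1/2$. Then $\Delta=2\epsilon$, and Lemma~\ref{lem:virt} with $U=A=X_1$ gives rates proportional to $h(\epsilon)$. Suppose instead that she sees the cell through an erasure channel with erasure probability $\epsilon$. Then $\Delta=\epsilon$. Lemma~\ref{lem:conv}, with $Q$ giving uniform $(Y_1,Y_2)$ upon an erasure, bounds the rates by $\epsilon\log4$.
\end{remark}

\begin{remark}
Let both links be binary symmetric channels of positive capacity. Suppose that the eavesdropper sees $X_1\oplus X_2$ exactly and sees $X_1$ with crossover probability $\epsilon\in(0,1/2]$. Then \eqref{eq:CH} and its mirror image vanish. However, $\Delta=2\epsilon$, so both users achieve the rate $2c\epsilon$.
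\end{remark}

\section{Adaptive coding without a return link}\label{sec:one}

In this section the link $2\to1$ is not live, and we prove Theorem~\ref{thm:gate}.

\subsection{Code construction}

Assume that $\Delta>0$ and that $(b_o,b_c)$ is a gate. Every exposed pair is now exposed through $W_2$. So Section~\ref{sec:ach} gives, in one or two channel uses, a bit $S$ chosen by User 1 and a bit $U$ held by User 2 with positive advantage. Let $E$ be the eavesdropper's output in those uses.

Put $\eta=1/50$. We fix two codes, in this order.
\begin{itemize}
\item The \emph{feedback code} is an $\eta$-code for the virtual channels $T\to(S,F)$ and $T\to(E,F)$ of \eqref{eq:virt}. Let $m$ be its length and $\psi$ its decoder.
\item The \emph{gate code} is a $2^{-m}\eta$-code for the receiver channel $W_2(\cdot|\cdot,b_o)$ and the eavesdropper channel $V(\cdot|\cdot,b_c)$. It exists by \eqref{eq:gate}. Let $\ell$ be its length.
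\end{itemize}
One block carries a bit $B$ of User 1, as follows.

\smallskip
\noindent\emph{First round.} The users generate $S^m$ and $U^m$. User 2 draws a uniform bit $K$ and encodes it into $T^m$ with the feedback code. It computes $\mathbf F=U^m+T^m\in\ZZ_2^m$, which it has no way to send.

\smallskip
\noindent\emph{Second round.} There is one slot of $\ell$ channel uses for each $\mathbf f\in\ZZ_2^m$. In slot $\mathbf f$, User 1 sends the bit $B\oplus\psi(S^m,\mathbf f)$ with the gate code, using fresh randomness. User 2 applies $b_o$ throughout slot $\mathbf F$ and $b_c$ in all other slots.

\smallskip
\noindent\emph{Decoding.} User 2 decodes slot $\mathbf F$ and adds $K$ to obtain $\hat B$.

\subsection{Reliability and strong secrecy analysis}

We have $\psi(S^m,\mathbf F)=K$ except with probability at most $\eta$. The open slot is decoded correctly except with probability at most $\eta$. Hence $\Pr\{\hat B\ne B\}\le2\eta$.

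For secrecy, fix $B$ and give $\mathbf F$ to the eavesdropper. Conditionally on all variables of the first round, her outputs in different slots are independent. We modify the block in two steps. First, replace the bit in each closed slot by $0$. This changes the law of her view by at most $2^m\cdot2^{-m}\eta=\eta$. Second, replace the bit in the open slot by $B\oplus K$. This changes it by at most $\eta$ again.

Her modified view is the output of a fixed channel with input $(E^m,\mathbf F,B\oplus K)$. Since $K$ is uniform, the distance between the laws of this triple for $B=0$ and $B=1$ is
\[
\|P_{E^m\mathbf F|K=0}-P_{E^m\mathbf F|K=1}\|\le\eta .
\]
The two laws of her actual view $E^*$ are therefore at distance at most $5\eta$. So $B\to E^*$ is a degraded version of an erasure channel that reveals $B$ with probability $5\eta$. For uniform $B$,
\[
I(B;\hat B)-I(B;E^*)\ge\log2-h(2\eta)-5\eta\log2>0 .
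\]

Independent blocks form a memoryless wiretap channel, and each block has a fixed length. Lemma~\ref{lem:wt} gives a positive rate under strong secrecy. All first rounds can be run before all second rounds, and User 1 never uses its outputs. This proves Theorem~\ref{thm:gate}(a).

\subsection{Converse}

Suppose that $X_2$ is a function of $Z$. Each matrix $V(z|\cdot,\cdot)$ is then supported in one column, so $\Delta>0$ is necessary by Remark~\ref{rem:rank}.

Now suppose that there is no gate. Since $W_1$ does not depend on $X_2$, User 1 can simulate its outputs privately. Hence $R_2=0$, and we may assume that $(M_1,X_1^n)$ is generated before transmission.

Run the strategy of User 2 a second time on the same sequence $X_1^n$, with independent randomness $\tilde\Omega_2$ and independent channel noise. Call the resulting view $\tilde O_2=(\tilde\Omega_2,\tilde Y^n)$. It has the same joint law with $M_1$ as $O_2$ has.

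Condition on the inputs $X_2^n=b^n$ of the \emph{actual} run. This changes the law of $(M_1,X_1^n)$, but not the way $\tilde O_2$ is generated from $X_1^n$. The outputs are conditionally independent and no encoder sees $Z^n$. So the $Z_t$ remain independent outputs of the channels $V(\cdot|X_{1,t},b_t)$. Put
\[
H_t:=(\tilde\Omega_2,\tilde Y_1,\dots,\tilde Y_t,Z_{t+1},\dots,Z_n),\qquad0\le t\le n.
\]

Condition further on the components common to $H_{t-1}$ and $H_t$. They determine the $t$-th input $\tilde b$ of the second run. The remaining components, $\tilde Y_t$ and $Z_t$, are the outputs of $W_2(\cdot|\cdot,\tilde b)$ and $V(\cdot|\cdot,b_t)$ at the input $X_{1,t}$. They are independent of $M_1$ given that input. Since $(\tilde b,b_t)$ is not a gate, we get $I(M_1;H_t|X_2^n)\le I(M_1;H_{t-1}|X_2^n)$. Therefore
\begin{align*}
I(M_1;O_2)=I(M_1;\tilde O_2)&\le I(M_1;X_2^n)+I(M_1;H_n|X_2^n)\\
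&\le I(M_1;X_2^n)+I(M_1;H_0|X_2^n)\\
&=I(M_1;X_2^n,Z^n)=I(M_1;Z^n).
\end{align*}
Fano's inequality and weak secrecy give $R_1=0$.

It remains to consider non-adaptive codes. If there is a gate with $b_o=b_c$, User 2 holds this input fixed and Lemma~\ref{lem:wt} applies. If there is none, condition on $\Omega_2$, which fixes $X_2^n$. Replace the $Z_t$ by the actual outputs $Y_{2,t}$ one at a time. Each comparison now involves the same input of User 2 on both sides. Thus
\[
I(M_1;O_2)\le I(M_1;Z^n|\Omega_2)=I(M_1;Z^n|X_2^n)=I(M_1;Z^n),
\]
and $R_1=0$. This proves Theorem~\ref{thm:gate}(b).

\subsection{Application to a receiver that listens or jams}

Let User 1 send bits, and let User 2 either listen or jam. When it jams, both it and the eavesdropper receive a fixed symbol that shows only that jamming took place. When it listens, they have independent binary symmetric channels with crossover probabilities $p$ and $p_E$, respectively, where $0<p_E\le p<1/2$. User 1 receives nothing.

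At each input of User 2, the eavesdropper is at least as good as User 2. So all non-adaptive codes have rate zero. However, $\Delta=2p_E>0$ and (listen, jam) is a gate. The adaptive secrecy capacity is thus positive, however small $p_E$ is.

With erasure channels the construction is particularly short. Let a bit that is not jammed reach User 2 with probability $\lambda>0$. Let it reach the eavesdropper independently with probability $\lambda_E\in[\lambda,1)$. User 1 sends a uniform bit $S$, followed by $\ell$ copies of $B\oplus S$. User 2 jams these copies if it missed $S$. It then learns $B$ with probability $\lambda(1-(1-\lambda)^\ell)$. The eavesdropper learns $B$ with probability at most $\lambda\lambda_E$, and otherwise learns nothing about it. Lemma~\ref{lem:wt} gives the rate
\[
\frac{\lambda\,\big(1-(1-\lambda)^\ell-\lambda_E\big)}{\ell+1}\,\log2,
\]
which is positive for large $\ell$.

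\section{Conclusion}\label{sec:concl}

We studied when conditionally independent outputs allow secret communication over a finite TW-WC. With two live links, the condition $\Delta>0$ is always sufficient, and it is necessary against every eavesdropper exactly for regular channels. The capacity follows $\Delta$ up to a logarithmic factor, for every eavesdropper, exactly when there is no corner. Without a return link, a gate can take the place of feedback. If the eavesdropper observes the receiver's input, a gate is also necessary.

We have not determined the exact capacity regions. For type II, the order of the capacity against a given eavesdropper is in general only located between $\Delta^2$ and $\Delta\log(e/\Delta)$. We also leave feasibility open in general for channels that are not regular when $\Delta=0$, and for channels without a return link when the eavesdropper does not observe the receiver's input.

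\appendix

\section{Embedding the source model}

We prove Theorem~\ref{thm:univ}. A source has positive secret key rate if and only if some finite public discussion on finitely many samples has positive advantage. The ``if'' part is Maurer's bound $\mathsf S(A;U\|E)\ge I(U;A)-I(U;E)$ \cite{Maurer}. The ``only if'' part follows from the definition of $\mathsf S$ and Fano's inequality.

The \emph{uniform source} of a TW-WC is the law of $((X_1,Y_1),(X_2,Y_2),Z)$ under independent uniform inputs.

\begin{lemma}\label{lem:source}
If both links are live, secrecy is feasible if and only if the uniform source has positive secret key rate.
\end{lemma}

\begin{proof}
Sufficiency follows from Lemma~\ref{lem:virt}. For necessity, suppose that $R_1>0$ is achievable, the case $R_2>0$ being symmetric. Then some code of length $n$ has $I(M_1;O_2)>I(M_1;Z^n)$.

Take $n$ samples of the uniform source. User $i$ draws $\Omega_i$. It publicly accepts if its sampled inputs are those that its encoder would produce from $\Omega_i$ and its sampled outputs. Both users accept with probability $N^{-n}$. Given this event, all variables have the same joint law as in the code.

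User 1 keeps $M_1$ on this event and a constant otherwise. The advantage of this protocol is $N^{-n}[I(M_1;O_2)-I(M_1;Z^n)]>0$. \qed
\end{proof}

Write $P_{A_1A_2}(i,j)=n_{ij}/q$ with integers $n_{ij}$ and $q$, where $i\in\cA_1$ and $j\in\cA_2$. The inputs of the channel are
\[
x_1=(i,r),\quad r\in\ZZ_q^{\cA_2},\qquad x_2=(j,s),\quad s\in\ZZ_q^{\cA_1}.
\]
Both users receive
\[
f(x_1,x_2):=\mathbf 1\big\{r_j-s_i\in\{0,\dots,n_{ij}-1\}\big\}.
\]
Since $0<n_{ij}<q$ for some $(i,j)$, both links are live.

To define $V$, let $\Theta=(\rho_{ij},\sigma_{ij})_{i,j}$ be a table of independent pairs, independent of the source. If $n_{ij}>0$, the pair $(\rho_{ij},\sigma_{ij})$ is uniform on the elements of $\ZZ_q^2$ with $\rho_{ij}-\sigma_{ij}\in\{0,\dots,n_{ij}-1\}$. Otherwise it is uniform on $\ZZ_q^2$. In both cases each component is uniform. Put
\begin{equation}\label{eq:emb}
X_1=\big(A_1,(\rho_{A_1j})_j\big),\qquad X_2=\big(A_2,(\sigma_{iA_2})_i\big).
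\end{equation}

Given $(A_1,A_2)=(i,j)$, the two vectors in \eqref{eq:emb} share only the table entry $(i,j)$. They are therefore uniform on the $q^{|\cA_1|+|\cA_2|}\,n_{ij}/q$ pairs $(r,s)$ for which $f=1$. The factor $n_{ij}/q$ cancels against $P_{A_1A_2}(i,j)$, so $(X_1,X_2)$ is uniform on $f^{-1}(1)$.

For $f(x)=1$, let $V(\cdot|x)$ be the law of $(\Theta,A_3)$ given $(X_1,X_2)=x$ in \eqref{eq:emb}. For $f(x)=0$, let $Z=x$, on a disjoint output alphabet. The channel is conditionally independent because $Y_1$ and $Y_2$ are deterministic.

In the uniform source of this channel, all three parties know $f$. Given $f=1$, the inputs and the eavesdropper's output are distributed as \eqref{eq:emb} and $(\Theta,A_3)$. The users can keep these samples and discard the vectors $r$ and $s$. Since $\Theta$ is independent of $(A_1,A_2,A_3)$, a positive key rate for the original source gives a positive key rate for the uniform source.

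Conversely, one sample of the original source and public randomness produce one sample of the uniform source. Draw $f$ publicly. If $f=1$, draw $\Theta$ publicly and use \eqref{eq:emb}. If $f=0$, draw a uniform cell of $f^{-1}(0)$ publicly. The eavesdropper learns $Z$ and, when $f=0$, the independent variable $A_3$. So a positive key rate for the uniform source gives a positive key rate for the original source. Lemma~\ref{lem:source} completes the proof. \qed

\end{document}
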